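# Chunks Are Optimal: The Work–Depth Trade-off of Exact DeltaFormer Evaluation with Near-Linear Intermediate State

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaFormer extends the Transformer by solving a triangular linear system inside each attention layer. It is evaluated chunk by chunk, and larger chunks buy fewer sequential steps with more arithmetic. We show that this exchange rate is optimal among exact algorithms with near-linear intermediate state.

Our model is the arithmetic circuit with subtraction, division and exponentials. Let $T$ be the sequence length and $\omega$ the exponent of matrix multiplication. Suppose a circuit evaluates one softmax DeltaFormer head exactly in depth $D$, and its nonlinear operations use $T^{1+o(1)}$ distinct operands that depend on the value vectors. Then it needs $(T^2+T^\omega/D^{\omega-1})\,T^{-o(1)}$ operations. For head dimension $T^{o(1)}$, the chunk-wise algorithm matches this at every depth. The best depth exponent at near-quadratic work is therefore exactly $(\omega-2)/(\omega-1)$ in this class. The result holds already in head dimension one, and also for general triangular systems.

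We also prove a separation from ordinary attention that holds whatever the value of $\omega$. An exact circuit that acts linearly on the values and uses $O(T)$ coefficients beyond the attention weights needs depth $\Omega(\sqrt T)$, with no limit on its work or state. With near-linear state it needs depth $T^{1-o(1)}$.

## 1 Introduction

The Transformer owes much of its success to a computational convenience: all positions of a sequence can be processed at once, with no more arithmetic than processing them in order. This convenience limits what the model can express. Fixed-depth, log-precision Transformers lie in $TC^0$ [2], which is believed to exclude basic state-tracking tasks.

Xu et al. [1] proposed DeltaFormer to move past this limit. Before attention is applied, the values $V$ are replaced by the solution $U$ of $(I+A)U=V$, where $A$ is a strictly causal attention matrix. They describe three ways to compute $U$: token by token, by inverting $I+A$, and by inverting diagonal chunks and visiting the chunks in order. They identify the balance between parallelism and expressivity as the central design issue, and list a faster implementation as an open task.

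Complexity classes do not settle this issue. DeltaFormer lies in $NC^2$, so it has polylogarithmic depth if any polynomial amount of work is allowed. An architect needs to know something finer: how shallow can the layer be at the near-quadratic cost of ordinary attention? Explicit inversion is as hard as matrix multiplication, but a solver need not form the inverse, or any block of it.

We answer this question for exact circuits with near-linear intermediate state. Our contributions are:

- **A tight work–depth trade-off** (Theorem 1, Corollary 1). In this class, and for head dimension $T^{o(1)}$, depth $D$ costs $T^2+T^\omega/D^{\omega-1}$ operations up to factors $T^{o(1)}$. The circuit may use cancellation, mix tokens in any order, and exploit the structure of the keys. The proof extracts from it a direct sum of matrix multiplications, corresponding to the chunks of the chunk-wise algorithm.

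- **A separation that does not depend on $\omega$** (Theorem 2). Ordinary attention multiplies the values by attention weights only. An exact DeltaFormer circuit that acts linearly on the values and has depth $T^{o(1)}$ needs $T^{2-o(1)}$ further coefficients, regardless of work and state. With near-linear state, the chunk-wise count $T^2/D$ is optimal up to factors $T^{o(1)}$ and an additive $T$.

## 2 Related Work

**Parallel Sequence Models** Chunk-wise evaluation of the delta rule was developed by Yang et al. [4] for DeltaNet and adapted to kernels in [1]. Sobczyk et al. [6] study the speed and stability of the chunk inversions. Merrill et al. [3] classify linear and nonlinear RNNs by circuit classes, which permit polynomial overhead in work. We determine that overhead for DeltaFormer.

**Triangular Systems** Polylogarithmic-depth solvers go back to Sameh and Brent [7], and inversion by fast matrix multiplication to Bunch and Hopcroft [8]. The gap between shallow and work-efficient algorithms is the algebraic form of the *transitive closure bottleneck* [9]. For Boolean reachability in dense graphs, the exponent $(\omega-2)/(\omega-1)$ appears as an upper bound in Kogan and Parter [11], and Ashvinkumar et al. [10] do better. A Boolean algorithm may count a path more than once, whereas an exact linear solver may not.

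**Size–Depth Lower Bounds** The closest earlier result we know is due to Snir [12], who proved size–depth trade-offs for iterated matrix–vector products in monotone circuits. Solomonik et al. [13] prove trade-offs for schedules of the fixed dependency graph of triangular substitution. Dereziński et al. [14] bound the number of black-box matrix–vector queries needed to solve a system. None of these models allows arbitrary algebraic preprocessing of the matrix. For unrestricted circuits, Raz [15] obtains bounds of the form $n^{1+\Omega(1/D)}$, which lose their force at logarithmic depth. We restrict a different resource and obtain the right exponent up to polynomial depth.

**Proof Techniques** Reading a bilinear algorithm off the second-order part of a circuit is Strassen's idea [16]. Our round-by-round argument is modelled on pointer-chasing lower bounds [17], with tangent spaces in place of information. Borel-fixed subspaces were used for border rank by Landsberg and Michałek [18]. We also use theorems of Ax [19], Schönhage [20] and Spaltenstein [22], stated where they are needed.

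## 3 Method

### 3.1 The Layer and the Cost Model

A head receives keys $k_t$, write keys $w_t$, queries $q_t$ and values $v_t$ in $\mathbb R^d$, for $1\le t\le T$. The write keys are either separate inputs or tied by $w_t=k_t$. The gates $\beta_t$ are inputs or nonzero constants. For $i<t$, put

$$E_{ti}=\exp(k_i^\top w_t/\sqrt d),\qquad A_{ti}=\beta_t\frac{E_{ti}}{\sum_{j<t}E_{tj}},$$

and let $A_{ti}=0$ otherwise. Let $B$ be the usual causal softmax matrix of the scores $k_i^\top q_t/\sqrt d$, $i\le t$. The head computes

$$U=(I+A)^{-1}V,\qquad O=BU. \tag{1}$$

A *solver* outputs either $U$ or $O$. When it outputs $U$, we set $B=I$. Our results also cover the unnormalized kernel $A_{ti}=\beta_tE_{ti}$. They cover the *general triangular system* too, where the entries $A_{ti}=E_{ti}$ are themselves the inputs and $B=I$.

**Assumption 1 (exact evaluation)** *A solver is a circuit made of inputs, constants, linear gates and nonlinear gates. A linear gate takes any linear combination of earlier gates with constant coefficients. A nonlinear gate computes $g_1g_2$, $g_1/g_2$ or $\exp(g_1)$. The solver is defined and satisfies Eq. 1 on some nonempty open set of inputs.*

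A gate is *value-dependent* if it can be reached from an entry of $V$. We measure three resources.

- The **work** $W$ is the number of nonlinear gates.
- The **depth** $D$ bounds the number of nonlinear gates on any path from $V$ to an output.
- The **state** $R$ is the number of *registers*. A register is a value-dependent gate that is an output or an operand of a nonlinear gate.

Additions are free, and computation on the keys alone contributes no depth. Our lower bounds therefore apply also to ordinary circuit size and depth. Always $R\ge T$.

**Assumption 2 (near-linear state)** *The solver has $R=T^{1+o(1)}$.*

### 3.2 The Chunk-wise Algorithm

Given $2\le D\le T$, split the sequence into $\lfloor D/2\rfloor$ chunks of length $O(T/D)$. Compute $A$, $B$ and the inverses of the diagonal blocks. Then evaluate, in order,

$$U_j=(I+A_{jj})^{-1}\Big(V_j-\sum_{i<j}A_{ji}U_i\Big), \tag{2}$$

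and finally $O=BU$. The depth is at most $D$. The registers are the entries of the right-hand brackets, of $U$ and of $O$, so $R\le 3Td$. With recursive block inversion [8], the number of operations, including additions, is

$$O\big(T^2d+D\,(T/D)^{\omega+\varepsilon}\big)\quad\text{for every fixed }\varepsilon>0. \tag{3}$$

With fan-in two and all gates counted, the depth is $O(D\log T+\log^2T+\log d)$.

### 3.3 The Price of Parallelism

Throughout, $T\ge4$, $\rho=R/T$ and $\ell=\lceil\log_2(4D)\rceil$.

**Theorem 1** *There is an absolute constant $c>0$ such that, for every $d\ge1$, every solver satisfying Assumption 1 has*

$$W\ \ge\ c\left(T^2+\frac{T^\omega}{D^{\omega-1}\,\rho^{\omega/3}\,\ell^{6}}\right).$$

The proof is in Appendices A and B. Combining it with Eq. 3 gives the whole curve.

**Corollary 1** *Let $d=T^{o(1)}$ and $0\le\theta\le1$. Among families of solvers that satisfy Assumptions 1 and 2 and have depth at most $T^{\theta+o(1)}$, the optimal exponent of work is*

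$$\max\{2,\ \omega-\theta(\omega-1)\}.$$

*The chunk-wise algorithm attains it. In particular, work $T^{2+o(1)}$ is possible in this class if and only if $\theta\ge(\omega-2)/(\omega-1)$.*

The inverse formulation is described in [1] as both quadratic in cost and fully parallel. Under our assumptions, an algorithm with both properties would prove $\omega=2$.

**Idea of the proof.** Feed the solver one value direction, and perturb $A$ in ways that leave the registers of the first $e$ rounds unchanged to first order. As $e$ grows, the outputs become fixed as well. Since there are only $D$ rounds, some round must fix a long stretch of outputs. Differentiating that fact once more exposes a matrix–vector product inside the Hessians of the circuit's coefficients.

The same coefficients serve every value direction. One direction imposes only $R$ constraints on the perturbation, so we can repeat the argument for many directions and obtain matrix–matrix products. Finally, we choose the stretches so that their order in the sequence agrees with their order in time. This makes the products independent, and their costs add.

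#### 3.3.1 A Closer Look at the Assumptions

Assumption 1 asks for correctness on one open set only. It therefore covers bounded keys. It also covers finite programs with comparisons, since such a program follows a single branch on some open set.

Assumption 2 holds, for $d=T^{o(1)}$, whenever an algorithm multiplies $T^{o(1)}$ value-dependent arrays of the size of $V$. Substitution, explicit inversion, chunking, nested chunking and the doubling product $(I-A)(I+A^2)(I+A^4)\cdots$ all qualify. Partial sums are not registers. There is no limit on the number of intermediate quantities computed from the keys.

### 3.4 Coefficients Beyond the Attention Weights

If $\omega=2$, Theorem 1 leaves no polynomial gap in work. A different gap remains in every case.

Call a solver *linear* if each value-dependent nonlinear gate is the product of a register and a gate that is not value-dependent, called its *coefficient*. Call a function *basic* if it is a constant, an input, the exponential of a write or read score, or an entry of $A$ or $B$. Let $S$ be the dimension of the span of the coefficients modulo the span of the basic functions.

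Thus $S$ counts the extra numbers that must be derived from the keys, whether they are stored or recomputed. In Eq. 2 these are the entries of the chunk inverses, so $S=O(T^2/D)$.

**Theorem 2** *There is an absolute constant $c>0$ such that every linear solver satisfying Assumption 1 obeys both*

$$\text{(a)}\quad S+T\ \ge\ \frac{c\,T^2}{\rho\,D\,\ell^5},\qquad\qquad\text{(b)}\quad S+T\ \ge\ \frac{T^2}{2(D+1)^2}.$$

Neither bound restricts the work, and (b) does not restrict the state. The proof is in Appendix C.

## 4 Comparison with Transformer and DeltaNet

Table 1 compares the three layers for fixed $d$. Attention needs one multiplication by $B$. DeltaNet can be evaluated by a parallel scan over $d\times d$ matrices.

| Layer | Sequential work | Work at depth $T^{o(1)}$ | Depth at near-sequential work |
|---|---|---|---|
| Transformer | $O(T^2)$ | $O(T^2)$ | $1$ |
| DeltaNet | $O(T)$ | $O(T)$ | $O(\log T)$ |
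| Softmax DeltaFormer | $\Theta(T^2)$ | $T^{\omega\pm o(1)}$ | $T^{(\omega-2)/(\omega-1)\pm o(1)}$ |

Table 1: Costs under Assumptions 1 and 2. The last row is tight.

Softmax attention and the linear delta rule each parallelize at constant overhead. Their combination has polynomial overhead in this class unless $\omega=2$.

Ordinary attention also has $S=0$, which is what allows FlashAttention [5] to regenerate its coefficients tile by tile from the scores and one normalizer per token. By Theorem 2, a linear DeltaFormer solver with $O(1)$ extra coefficients per token has depth $\Omega(\sqrt T)$. Under Assumption 2 it has depth $T^{1-o(1)}$.

## 5 Discussion

**Chunk size.** Corollary 1 is a reduction. A solver with near-linear state that improves on Eq. 3 by a polynomial factor would improve on the exponent of matrix multiplication used in Eq. 3. Within the class, the chunk length and the multiplication routine are the only choices that affect the exponent.

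**Head dimension.** Small $d$ does not help exact evaluation. Even when the score matrix has rank one, its exponentials are algebraically independent. The linear kernel escapes the theorem because its entries satisfy many algebraic relations.

## 6 Limitations

First, we have not removed the dependence on $R$ from Theorem 1. The bound weakens as $R$ grows and is only quadratic once $R$ approaches $T^2/D$. For unrestricted state we prove Theorem 2(b), which is a factor of about $D$ from the upper bound.

Second, the results concern exact evaluation, and approximation can be easier. For the softmax kernel with $|\beta_t|\le\beta<1$, a truncated Neumann series already has depth logarithmic in the inverse error.

Third, the bounds are asymptotic and concern one head. They do not model numerical stability or predict the running time of a particular GPU kernel.

## 7 Conclusion

We determined the work–depth trade-off of DeltaFormer for exact circuits with near-linear state and subpolynomial head dimension. The chunk-wise algorithm is optimal along the whole curve up to factors $T^{o(1)}$. Independently of $\omega$ and of the state, exact linear solvers of subpolynomial depth need nearly quadratically many coefficients that ordinary attention does not.

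## A Differentiating a Solver

Delete all gates that do not lead to an output. The *level* of a value-dependent gate is the largest number of nonlinear gates on a path from $V$ to it, counting the gate itself. Levels lie in $\{0,\dots,D\}$. We regard gate values as holomorphic germs at a point where the solver is correct.

Given commuting derivations $\partial_1,\dots,\partial_N$ of a field $K$, and $X,Y\in K^N$, write

$$\partial_Xf=\sum_aX_a\,\partial_af,\qquad \mathsf Hf(X,Y)=\sum_{a,b}X_aY_b\,\partial_a\partial_bf.$$

The Hessian satisfies

$$\mathsf H(fg)(X,Y)=f\,\mathsf Hg(X,Y)+g\,\mathsf Hf(X,Y)+\partial_Xf\,\partial_Yg+\partial_Xg\,\partial_Yf. \tag{4}$$

A *rank-one form* is a linear form in $X$ times a linear form in $Y$.

The first lemma lets us vary the attention weights independently, although they come from few parameters.

**Lemma 1** *Let $N=(T-1)(T-2)/2$. There is a field $K\supseteq\mathbb C$ containing all gate values and basic functions, with commuting $\mathbb C$-linear derivations $\partial_1,\dots,\partial_N,\delta_1,\dots,\delta_T$, such that:*

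1. *$\delta_rV_{r1}=1$, and $\delta_r$ kills all other inputs, all exponential gates, $A$ and $B$.*
2. *Each $\partial_a$ kills $B$, and each $\partial_a\partial_b$ kills every basic function. The map $X\mapsto\partial_XA$ is injective.*
3. *The Hessian of each exponential gate is a rank-one form plus a $K$-linear combination of the forms $\partial_XE_{ti}\,\partial_YE_{ti}$.*

*Proof.* Ax's theorem [19] says that if holomorphic germs $y_1,\dots,y_\mu$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y,e^y)$ has transcendence degree at least $\mu$ plus the rank of the Jacobian of $y$.

List the inputs $x_1,\dots,x_n$, followed by the write and read scores, if any. Distinct scores involve disjoint sets of quadratic monomials, so this list is independent over $\mathbb Q$ modulo constants. Extend it by arguments of exponential gates to a maximal independent list $y_1,\dots,y_\mu$.

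For a suitable positive integer $L$, every exponential gate is then a constant times a Laurent monomial in the functions $\eta_j=e^{y_j/L}$. Hence $K=\mathbb C(x,\eta)$ contains every gate and every $y_j$. Ax's theorem gives $K$ transcendence degree at least $\mu+n$. So its $\mu+n$ generators are algebraically independent.

We use formal partial derivatives with respect to these generators. Put $\delta_r=\partial/\partial V_{r1}$. If $E_{ti}=\eta_j^L$, put $\partial/\partial E_{ti}=(L\eta_j^{L-1})^{-1}\partial/\partial\eta_j$. For the general system, $E_{ti}$ is itself a generator. Let $\partial_1,\dots,\partial_N$ be the derivations

$$\frac{\partial}{\partial E_{ti}}-\frac{\partial}{\partial E_{t1}},\qquad 2\le i<t\le T.$$

They commute and kill the row sums of $E$. In all three variants, $A_{ti}=a_tE_{ti}$ for a nonzero $a_t$ killed by every $\partial_a$. This gives 1 and 2.

An exponential gate has the form $g=g_0\prod E_{ti}^{c_{ti}}$, with $c_{ti}\in\mathbb Q$ and $\partial_ag_0=0$. Therefore

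$$\mathsf Hg(X,Y)=\frac{\partial_Xg\,\partial_Yg}{g}-g\sum_{i<t} c_{ti}\frac{\partial_XE_{ti}\,\partial_YE_{ti}}{E_{ti}^2},$$

which gives 3. ∎

Let $\mathfrak N$ be the space of strictly lower triangular $T\times T$ matrices over $K$. Put

$$M=(I+A)^{-1},\qquad P_r=\text{column }r\text{ of }M,\qquad \widehat X=-M\,\partial_XA.$$

The map $X\mapsto\widehat X$ embeds $K^N$ in $\mathfrak N$ with codimension $T-1$. Since $\mathsf HA=0$,

$$\partial_XP_r=\widehat XP_r,\qquad \mathsf HP_r(X,Y)=(\widehat X\widehat Y+\widehat Y\widehat X)P_r. \tag{5}$$

Applying $\delta_r$ to the first output column gives $BP_r$. Here $B$ is invertible and is killed by every $\partial_a$.

Define a set $\Gamma\subset K$ of *coefficients* as follows.

- A product $g_1g_2$ contributes $g_2$ if $g_1$ is value-dependent, and $g_1$ if $g_2$ is.
- A quotient $g=g_1/g_2$ contributes $1/g_2$ if $g_1$ is value-dependent, and $g/g_2$ if $g_2$ is.

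Then $|\Gamma|\le2W$, and for linear solvers this agrees with Section 3.4. Let $\mathcal Q$ be the $K$-span of the forms $\mathsf H\gamma$, $\gamma\in\Gamma$.

**Lemma 2** *For every register $g$ and every $r$,*

$$\delta_rg=c+\sum_{g'}\gamma_{g'}\,\delta_rg', \tag{6}$$

*where $c\in\mathbb C$, the sum is over registers of smaller level, and each $\gamma_{g'}$ lies in the $\mathbb C$-span of $\Gamma$. Moreover $T^2\le11W$, and $\mathcal Q$ lies in the span of $12W$ rank-one forms.*

*Proof.* Write $g$ as a linear combination of constants, inputs and the nonlinear gates that reach it through linear gates alone. By Lemma 1, $\delta_r$ kills exponential gates and gates that are not value-dependent. The product and quotient rules give Eq. 6.

By Eq. 6, the entries of $BM$ are polynomials in the elements of $\Gamma$. If $\partial_X$ kills $\Gamma$, it therefore kills $M$, and so $X=0$. Hence $2W\ge N\ge3T^2/16$, which gives $T^2\le 11W$.

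Now collect rank-one forms whose span contains the Hessian of every gate. Start with the $T(T-1)/2$ forms in Lemma 1, and proceed in circuit order. Inputs and linear gates need no new form, and an exponential gate needs one. By Eq. 4, a product needs two. So does a quotient $g=g_1/g_2$, by applying Eq. 4 to $g_1=gg_2$. The coefficients of a quotient are at most two further quotients. The total is at most $6W+T^2/2\le12W$. ∎

## B Proof of Theorem 1

We first prove three auxiliary lemmas, then extract the direct sum.

A *tensor* is a trilinear form. A *restriction* is obtained by substituting linear maps in its three arguments. A *degeneration* is a Zariski limit of restrictions over the algebraic closure $\overline K$. Degeneration is transitive. It increases neither the border rank nor the dimension of the span of the bilinear forms obtained by fixing the third argument.

We write $\langle q,q,b\rangle$ for the matrix multiplication tensor $\operatorname{tr}(\Lambda^\top Z\,\Xi)$. Its arguments, in order, are a $q\times b$ matrix $\Xi$, a $q\times q$ matrix $Z$ and a $q\times b$ matrix $\Lambda$.

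Let $m$ be the largest power of two with $2m\le T$, so $m>T/4$. We inject values at positions $r\le m$ and observe the positions $H=\{m+1,\dots,2m\}$. Put

$$\xi_r(X)=(\partial_XP_r)|_H\in K^H.$$

### B.1 Freezing the Registers

Fix positions $r_1,\dots,r_p\le m$. For $1\le j\le p$ and $0\le e\le D$, let $\mathcal F_{j,e}$ consist of

- the elements $\delta_{r_i}g$ for all $i<j$ and all registers $g$;
- the elements $\delta_{r_j}g$ for all registers $g$ of level at most $e$.

Define

$$\mathcal T_{j,e}=\{X\in K^N:\ \partial_Xf=0\text{ for all }f\in\mathcal F_{j,e}\},\qquad \mathcal T_*=\mathcal T_{p,D}.$$

These spaces decrease in the lexicographic order of $(j,e)$. At level zero, Eq. 6 gives constants. So $\mathcal T_{j,0}$ does not depend on $r_j$ and has codimension at most $(j-1)R$. Since outputs are registers,

$$\partial_XP_{r_j}=0\quad\text{for all }X\in\mathcal T_{j,D}. \tag{7}$$

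**Lemma 3** *Let $e\ge1$, and let $\lambda\in K^H$ annihilate $\xi_{r_j}(\mathcal T_{j,e})$. There is $Q\in\mathcal Q$ such that*

$$Q(X,Y)=\lambda^\top\big(\widehat Y\,\partial_XP_{r_j}\big)\big|_H\qquad\text{for all }X\in\mathcal T_{j,e-1},\ Y\in\mathcal T_*.$$

*Proof.* First we claim that, for every $f\in\mathcal F_{j,e}$, the form $\mathsf Hf$ agrees on $\mathcal T_{j,e-1}\times\mathcal T_{j,e-1}$ with an element of $\mathcal Q$. By Eq. 6, $f=c+\sum\gamma f'$, where each $f'$ belongs to $\mathcal F_{j,e-1}$ and comes from a register of smaller level. For $X,Y\in\mathcal T_{j,e-1}$ we have $\partial_Xf'=\partial_Yf'=0$. So Eq. 4 gives

$$\mathsf Hf(X,Y)=\sum\big(f'\,\mathsf H\gamma(X,Y)+\gamma\,\mathsf Hf'(X,Y)\big).$$

The claim follows by induction on the level.

Write $P=P_{r_j}|_H$. The linear form $X\mapsto\lambda^\top\partial_XP$ vanishes on $\mathcal T_{j,e}$. Hence there are $\mu_f\in K$ with

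$$\lambda^\top\partial_bP=\sum_{f\in\mathcal F_{j,e}}\mu_f\,\partial_bf\qquad(1\le b\le N).$$

Apply $\partial_a$, multiply by $X_aY_b$, and sum over $a$ and $b$:

$$(\partial_X\lambda)^\top\partial_YP+\lambda^\top\mathsf HP(X,Y)=\sum_f\partial_X\mu_f\,\partial_Yf+\sum_f\mu_f\,\mathsf Hf(X,Y).$$

For $Y\in\mathcal T_*$, the first term on each side vanishes, by Eq. 7 and the definition of $\mathcal T_*$. By the claim, the last sum agrees with an element of $\mathcal Q$. Finally $\widehat YP_{r_j}=0$, so Eq. 5 gives $\mathsf HP_{r_j}(X,Y)=\widehat Y\,\partial_XP_{r_j}$. ∎

### B.2 Finding the Chunks

A solver may fix the output positions in any order. The next lemma recovers ordered chunks from such a schedule. The *dyadic intervals of generation $\sigma$* are the $2^\sigma$ equal consecutive parts of $H$. We write $I^-$ and $I^+$ for the earlier and later halves of an interval $I$.

**Lemma 4** *Suppose $2^\ell\le m$. Let $H'\subseteq H$ have size at least $7m/8$, and let $\tau:H'\to\{1,\dots,D\}$. There are disjoint dyadic intervals $I_1<I_2<\cdots$, of generations less than $\ell$ and total length at least $m/2$, and times $e_1<e_2<\cdots$ in $\{1,\dots,D\}$, such that for each $a$:*

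- *at least $|I_a|/(16\ell)$ points of $I_a^-\cap H'$ have $\tau\ge e_a$;*
- *at least $|I_a|/(16\ell)$ points of $I_a^+\cap H'$ have $\tau\le e_a$.*

*Proof.* Put $\alpha=1/(16\ell)$. We recurse on pairs $(I,J)$, where $J$ is a possibly empty interval of times. We start from $(H,\{1,\dots,D\})$ and stop at generation $\ell$. A point of $I\cap H'$ is *alive* if its time lies in $J$. At a generation less than $\ell$, apply the first case that holds.

*Case 1.* For some $e\in J$, at least $\alpha|I|$ alive points of $I^-$ have $\tau\ge e$, and at least $\alpha|I|$ alive points of $I^+$ have $\tau\le e$. Select $I$ with time $e$, and stop this branch.

*Case 2.* The half $I^-$ has fewer than $\alpha|I|$ alive points. Continue with $(I^-,\varnothing)$ and $(I^+,J)$.

*Case 3.* Let $e\in J$ be largest such that at least $\alpha|I|$ alive points of $I^-$ have $\tau\ge e$. Continue with $(I^-,J\cap[1,e])$ and $(I^+,J\cap(e,D])$. By maximality of $e$, fewer than $\alpha|I|$ points of $I^-$ stop being alive. The same holds in $I^+$, because Case 1 failed.

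Each generation loses at most $2\alpha m$ alive points, so at most $m/8$ are lost in all. The time intervals at the leaves are disjoint and increase from left to right. Thus the selected times strictly increase.

At most $D$ leaves of generation $\ell$ have a nonempty time interval. Together they contain at most $Dm/2^\ell\le m/4$ points. The selected intervals therefore contain at least $7m/8-m/8-m/4=m/2$ points. ∎

### B.3 Completing the Matrix Products

**Lemma 5** *Consider the tensor*

$$\sum_I\sum_{j=1}^{b_I}\lambda_{I,j}^\top\,Y_I\,x_{I,j}.$$

*Suppose that each $x_{I,j}$ and each $\lambda_{I,j}$ ranges independently over its own $q$-dimensional subspace, and that the tuple of matrices $(Y_I)$ ranges over a subspace of codimension at most $\kappa$. After discarding at most $4\kappa/q^2$ indices $I$, the tensor degenerates to $\bigoplus_I\langle\lceil q/2\rceil,\lceil q/2\rceil,b_I\rangle$.*

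*Proof.* The field is infinite. So for each $I$ there is a linear map $\pi_I$ to $K^q$ that is bijective on each of the subspaces containing the $x_{I,j}$. Choose $\pi'_I$ in the same way for the $\lambda_{I,j}$. Substituting $Y_I=\pi_I'^\top Z_I\pi_I$ gives

$$\sum_I\operatorname{tr}(\Lambda_I^\top Z_I\,\Xi_I).$$

Here $\Xi_I$ and $\Lambda_I$ are arbitrary $q\times b_I$ matrices. The tuple $(Z_I)$ lies in a subspace $\mathcal L\subseteq\bigoplus_IK^{q\times q}$ of codimension at most $\kappa$.

Work over $\overline K$. Let tuples of invertible upper triangular matrices act by $Z_I\mapsto F_IZ_IF_I'^\top$. Moving $\mathcal L$ by this action gives an isomorphic tensor, because $\Xi_I$ and $\Lambda_I$ absorb the change. Any subspace in the orbit closure of $\mathcal L$ in the Grassmannian therefore gives a degeneration.

A connected solvable group acting on a nonempty projective variety has a fixed point [23, Theorem 10.4]. So the orbit closure contains an invariant subspace $\mathcal L'$. The diagonal matrices act on the entries by distinct characters, so $\mathcal L'$ is a coordinate subspace. By invariance, if it omits entry $(a,b)$ of a block, it omits all entries $(a',b')$ of that block with $a'\ge a$ and $b'\ge b$.

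Consequently a block either has its whole leading $\lceil q/2\rceil\times\lceil q/2\rceil$ corner in $\mathcal L'$, or has at least $q^2/4$ entries omitted. At most $4\kappa/q^2$ blocks are of the second kind. Restrict to the corners of the others. ∎

### B.4 Extracting the Direct Sum

**Proposition 1** *Put $p=\lfloor m^2/(2^{15}\ell^3DR)\rfloor$, and suppose $p\ge1$. There is an integer $1\le G<4D$ such that the tensor $(X,Y,Q)\mapsto Q(X,Y)$ on $K^N\times K^N\times\mathcal Q$ degenerates to a direct sum $\bigoplus_I\langle q',q',b_I\rangle$ of at most $G$ terms, with*

$$q'\ge\frac{m}{32\ell G},\qquad b_I\le p,\qquad\sum_Ib_I\ge\frac{pG}{4\ell}.$$

*Proof.* Since $p\ge1$ and $R\ge2m$, we have $m\ge2^{16}D>2^\ell$. Also $pR\le m^2/8$.

**Step 1: choose the value directions.** The map

$$\mathfrak N\to(K^H)^m,\qquad Z\mapsto\big((ZP_r)|_H\big)_{r\le m}$$

is onto. Indeed, on matrices supported in $H\times\{1,\dots,m\}$, it is right multiplication by the leading $m\times m$ block of $M$, which is invertible.

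Suppose $r_1,\dots,r_{j-1}$ have been chosen. The image of $\mathcal T_{j,0}$ in $\mathfrak N$ has codimension at most $T+(j-1)R\le pR$. Hence

$$\sum_{r\le m}\operatorname{codim}\xi_r(\mathcal T_{j,0})\le pR\le m^2/8.$$

Choose $r_j$ with $\dim\xi_{r_j}(\mathcal T_{j,0})\ge7m/8$.

**Step 2: assign times to positions.** Put $\mathcal V_{j,e}=\xi_{r_j}(\mathcal T_{j,e})$. These spaces decrease with $e$, and $\mathcal V_{j,D}=0$ by Eq. 7. Call $t\in H$ a *pivot* of a subspace if some vector in it has its first nonzero entry at $t$. The number of pivots equals the dimension.

For each pivot $t$ of $\mathcal V_{j,0}$, let $\tau_j(t)$ be the least $e$ for which $t$ is not a pivot of $\mathcal V_{j,e}$. Then:

- If $\tau_j(t)\ge e$, there is $X\in\mathcal T_{j,e-1}$ such that $\xi_{r_j}(X)$ has its *first* nonzero entry at $t$.
- If $\tau_j(t)\le e$, coordinate $t$ is a linear function of the earlier coordinates on $\mathcal V_{j,e}$. So some $\lambda$ annihilating $\mathcal V_{j,e}$ has its *last* nonzero entry at $t$.

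Apply Lemma 4 to each $\tau_j$. Over all $j$, the selected intervals have total length at least $pm/2$. Some generation $\sigma<\ell$ accounts for at least a $1/\ell$ share. Put $G=2^\sigma<4D$, and keep only the selected pairs $(j,I)$ of that generation. There are at least $pG/(2\ell)$ of them.

Number these pairs $a=1,2,\dots$, ordered first by $j$ and then by the position of $I$. Write $j_a,I_a,e_a$ for their data. By Lemma 4, the pairs $(j_a,e_a)$ increase lexicographically.

Put $q=\lceil m/(16\ell G)\rceil$. For each $a$, let $\mathcal X_a\subseteq\mathcal T_{j_a,e_a-1}$ be spanned by $q$ vectors whose images under $\xi_{r_{j_a}}$ start at distinct positions of $I_a^-$. Let $\mathcal Z_a$ be spanned by $q$ annihilators of $\mathcal V_{j_a,e_a}$ that end at distinct positions of $I_a^+$. The maps

$$X\mapsto\xi_{r_{j_a}}(X)|_{I_a^-}\ \text{ on }\mathcal X_a,\qquad\lambda\mapsto\lambda|_{I_a^+}\ \text{ on }\mathcal Z_a$$

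are injective.

**Step 3: restrict the second argument.** Let $\mathcal Y$ consist of those $Y\in\mathcal T_*$ for which $\widehat Y$ is supported on the blocks $I^+\times I^-$, with $I$ of generation $\sigma$. Write $Y_I$ for these blocks. The image of $\mathcal T_*$ in $\mathfrak N$ has codimension at most $T+pR\le2pR$. So the tuples $(Y_I)$ form a subspace of codimension at most $2pR$ in the space of all such tuples.

**Step 4: separate the rounds.** Apply Lemma 3 to a basis of each $\mathcal Z_c$ and extend linearly. This gives linear maps $\lambda\mapsto Q_{c,\lambda}$ from $\mathcal Z_c$ to $\mathcal Q$. Our tensor restricts to

$$\sum_{a,c}Q_{c,\lambda_c}(X_a,Y),\qquad X_a\in\mathcal X_a,\quad Y\in\mathcal Y,\quad\lambda_c\in\mathcal Z_c. \tag{8}$$

If $a\ge c$, then $\mathcal X_a\subseteq\mathcal T_{j_c,e_c-1}$. Lemma 3 then evaluates the $(a,c)$ term as

$$\sum_I(\lambda_c|_{I^+})^\top\,Y_I\,\big(\xi_{r_{j_c}}(X_a)|_{I^-}\big).$$

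If $j_a>j_c$, this is zero by Eq. 7. If $j_a=j_c$, the right factor vanishes for $I<I_a$ and the left factor vanishes for $I>I_c$. Hence every term with $a>c$ is zero, and for $a=c$ only $I=I_a$ contributes.

We know nothing about the terms with $a<c$, but we can remove them. Substitute $\epsilon^{-a}X_a$ for $X_a$ and $\epsilon^c\lambda_c$ for $\lambda_c$. The $(a,c)$ term is multiplied by $\epsilon^{c-a}$. Letting $\epsilon\to0$ degenerates Eq. 8 to

$$\sum_a(\lambda_a|_{I_a^+})^\top\,Y_{I_a}\,\big(\xi_{r_{j_a}}(X_a)|_{I_a^-}\big).$$

**Step 5: count.** This tensor has the form in Lemma 5, with $\kappa=2pR$ and $b_I=\#\{a:I_a=I\}\le p$. The number of discarded intervals is at most

$$\frac{8pR}{q^2}\le\frac{2^{11}\ell^2G^2pR}{m^2}\le\frac{G^2}{16\ell D}<\frac G{4\ell}.$$

They account for at most $pG/(4\ell)$ pairs, so at least $pG/(4\ell)$ pairs remain. Take $q'=\lceil q/2\rceil$. ∎

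### B.5 Concluding the Proof

Lemma 2 gives $W\ge T^2/11$. It remains to bound $W$ below by a constant times the second term of Theorem 1. That term equals

$$\frac D{\ell^6}\left(\frac{T^2}{D^2}\cdot\frac T{\rho D}\right)^{\omega/3}.$$

If $p=0$, then $T/(\rho D)<2^{19}\ell^3$. Since $2\le\omega\le3$, the term is at most $2^{19}T^2$, and we are done.

Let $p\ge1$. Schönhage's asymptotic sum inequality [20; 21, Chapter 15] says the following. If a direct sum of fewer than $s$ matrix multiplication tensors $\langle a_i,b_i,c_i\rangle$ has border rank at most $s$, then $\sum_i(a_ib_ic_i)^{\omega/3}\le s$. The exponent $\omega$ is the same over all fields of characteristic zero [21, Chapter 15].

By Lemma 2, the direct sum in Proposition 1 has border rank at most $12W$. It has at most $G\le m<12W$ terms. Since $b_I\le p$ and $\omega\le3$, we have $b_I^{\omega/3}\ge b_I\,p^{\omega/3-1}$. Therefore

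$$12W\ \ge\ \sum_I(b_Iq'^2)^{\omega/3}\ \ge\ \frac G{4\ell}\left(\frac{p\,m^2}{2^{10}\ell^2G^2}\right)^{\omega/3}.$$

The exponent of $G$ is $1-2\omega/3<0$, so we may replace $G$ by $4D$. Using $p\ge m^2/(2^{16}\ell^3DR)$, $m>T/4$ and $R=\rho T$, we obtain

$$12W\ \ge\ \frac D\ell\left(\frac{T^3}{2^{38}\,\ell^5\rho\,D^3}\right)^{\omega/3}\ \ge\ 2^{-38}\,\frac{T^\omega}{D^{\omega-1}\rho^{\omega/3}\ell^6}.$$

This proves Theorem 1. ∎

## C Proof of Theorem 2

Choose $g_1,\dots,g_S\in K$ that, together with the basic functions, span all coefficients over $\mathbb C$.

**Part (a).** Basic functions have zero Hessian, so $\dim\mathcal Q\le S$. If $p=0$, then $T>T^2/(2^{19}\ell^3\rho D)$, and the bound holds.

Otherwise apply Proposition 1. Fixing the third argument of the direct sum gives a space of bilinear forms of dimension $q'\sum_Ib_I$. Degeneration cannot increase this dimension, so

$$S\ \ge\ q'\sum_Ib_I\ \ge\ \frac{pm}{128\,\ell^2}\ \ge\ \frac{m^3}{2^{23}\ell^5DR}\ \ge\ \frac{T^2}{2^{29}\ell^5\rho D}.$$

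**Part (b).** For $X\in\overline K^N$, consider the truncated Taylor map

$$\Phi_X:K\to\overline K[\epsilon]/(\epsilon^{D+2}),\qquad\Phi_X(f)=\sum_{j=0}^{D+1}\frac{\epsilon^j}{j!}\sum_{a_1,\dots,a_j}X_{a_1}\cdots X_{a_j}\,\partial_{a_1}\cdots\partial_{a_j}f.$$

By the Leibniz rule, it is a ring homomorphism. Let $\mathcal C$ be the set of $X$ for which every $\Phi_X(g_i)$ is constant in $\epsilon$. It is defined by $(D+1)S$ homogeneous equations of positive degree, so

$$\dim\mathcal C\ge N-(D+1)S.$$

Fix $X\in\mathcal C$. By Lemma 1, $\Phi_X$ sends each basic function to a polynomial of degree at most one in $\epsilon$. The same then holds for each coefficient. By Eq. 6, the entries of $BM$ are polynomials of degree at most $D$ in the coefficients. So $\Phi_X(BM)$ has no $\epsilon^{D+1}$ term. On the other hand,

$$\Phi_X(BM)=B\,(I+A+\epsilon\,\partial_XA)^{-1}=B\,(I-\epsilon\widehat X)^{-1}M.$$

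It follows that $\widehat X^{D+1}=0$.

A nilpotent conjugacy class of $T\times T$ matrices has dimension $T^2-\sum_in_i^2$, where $n_i$ is the number of Jordan blocks of size at least $i$. Its intersection with the strictly lower triangular matrices has half that dimension [22]. If the $(D+1)$-st power vanishes, at most $D+1$ of the $n_i$ are nonzero. They sum to $T$, so $\sum_in_i^2\ge T^2/(D+1)$.

There are finitely many such classes, and $X\mapsto\widehat X$ is injective. Hence

$$\frac{(T-1)(T-2)}2-(D+1)S\ \le\ \frac{T^2}2-\frac{T^2}{2(D+1)}.$$

Rearranging gives

$$S\ \ge\ \frac{T^2}{2(D+1)^2}-\frac{3T}{2(D+1)}\ \ge\ \frac{T^2}{2(D+1)^2}-T,$$

which proves (b). ∎
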